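# Integer linear programming formulations with guaranteed gaps for the job Sequencing and tool Switching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programming bounds for the job Sequencing and tool Switching Problem (SSP) with $n$ jobs, $m$ tools and magazine capacity $C$. For each fixed $k\ge1$ we give a mixed integer formulation of polynomial size whose relaxation is at least as tight as those of Catanzaro, Gouveia and Labbé (2015) and of da Silva, Chaves and Yanasse (2021). Both earlier relaxations can miss the optimum by an unbounded factor when $C=3$. For every $\varepsilon>0$ and a suitable $k$, the new relaxation is within a factor $O_\varepsilon((1+\varepsilon)^C)$ of the optimum on all instances. Under the Gap Exponential Time Hypothesis, no polynomial-time lower bound achieves a factor $2^{o(C)}$. We also consider random instances with independent tool requirements of constant density, capacity proportional to $m$, $\log n=o(m)$ and $\log m=o(n)$. On these, the new relaxation is asymptotically exact for a sufficiently large fixed $k$.

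*Keywords:* Job sequencing; Tool switching; Integer programming; Integrality gap; Approximation algorithms

## 1. Introduction

A flexible machine can process a job only when all the tools that the job needs are in its magazine. The magazine holds $C$ tools, usually far fewer than the jobs need altogether, so tools must be exchanged between jobs. The *job Sequencing and tool Switching Problem* (SSP) asks for an order of the jobs and a loading plan that minimize the number of tool insertions.

Tang and Denardo (1988) gave the first Integer Linear Programming (ILP) formulation and showed that the loading plan is easy to optimize once the order is fixed. Crama, Kolen, Oerlemans and Spieksma (1994) analyzed the complexity of the full problem, which is NP-hard. Crama and van de Klundert (1999) showed that the usual heuristics behave poorly in the worst case.

Laporte, Salazar-González and Semet (2004) obtained a stronger formulation from the Traveling Salesman Problem (TSP). Catanzaro, Gouveia and Labbé (2015) proposed three formulations whose Linear Programming (LP) relaxations dominate it. Their strongest is an arc-flow model with $O(mn^4)$ variables, and they reported that even its bounds are often far from the optimum. Da Silva, Chaves and Yanasse (2021) later gave a multicommodity flow model whose LP bound is the number $m$ of tools, if the initial loading is counted.

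Recent progress has been mainly computational. Akhundov and Ostrowski (2024) solve a sequence of restricted flow models with symmetry-breaking cuts. Legrand, Coppé, Catanzaro and Schaus (2025) use dynamic programming, and Locatelli, Côté and Coelho (2026) use combinatorial branch-and-bound. We do not compare with these solution procedures. Our subject is the *gap* of a relaxation, by which we mean the optimum divided by the LP bound. To our knowledge, no formulation of size polynomial in $n$ and $m$ has been proved to have a gap bounded by a function of $C$.

In this article we construct such formulations, one for each integer $k\ge1$, with the following properties.

- They dominate the bounds of Catanzaro et al. and da Silva et al. on every instance, and have $O(mn^2\log n+n^{k+1})$ variables.
- Their gap is at most $\frac32+4s\lceil2^{s/k}\rceil(1+s\ln(C+1))$, where $s<C$ is the largest number of slots that a job leaves free. The two earlier bounds have unbounded gap already for $C=3$ and $s=1$.
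- In the random model of Section 3.4, their gap tends to 1 for a sufficiently large fixed $k$. In the range of that model where any two jobs fit in the magazine together, the two earlier bounds have gap of order $n$.

We also prove that, under the Gap Exponential Time Hypothesis (Gap-ETH), every polynomial-time lower bound has a gap exponential in $C$. Thus the base of the exponential can be brought arbitrarily close to 1, and under that hypothesis no subexponential gap is possible. The closest result we know is due to Manurangsi, Rubinstein and Schramm (2021). Under a planted clique hypothesis, they exclude a factor $2^{o(C)}$ for the problem of choosing one magazine loading that serves as many jobs as possible.

Section 2 reviews the known bounds and shows where they fail. Section 3 presents the new formulations, and Section 4 analyzes their gaps.

## 2. Notation and previous integer linear programming formulations

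Let $J=\{1,\dots,n\}$, $n\ge2$, be the set of jobs and $T=\{1,\dots,m\}$ the set of tools. Job $j$ needs the tools in $T_j$, where $|T_j|\le C$. Let $J_t$ be the set of jobs that need tool $t$, and let $\bar J_t=J\setminus J_t$. We assume that the sets $T_j$ are nonempty and distinct, that every tool is needed, and that $m\ge C$.

The *slack* of job $j$ is $s_j=C-|T_j|$, and $s=\max_js_j$. A set of jobs *fits* if together they need at most $C$ tools. Let $g$ be the largest size of such a set, and let $H_g=1+\frac12+\dots+\frac1g$. A set of $C$ tools has at most $(C+1)^s$ subsets of size at least $C-s$, so

$$H_g\le1+\min\{\ln n,\ s\ln(C+1)\}.\tag{1}$$

A *schedule* is a job sequence together with the content of the magazine at each job. Its cost is the number of insertions, starting from an empty magazine. The least cost is denoted by $\mathrm{OPT}$.

Following Crama et al. (1994), a *0-block* of tool $t$ is a nonempty run of consecutive jobs of $\bar J_t$ with a job of $J_t$ immediately before it and immediately after it. Its *length* is its number of jobs. Any schedule can be *trimmed* at no extra cost: shrink each stay of a tool in the magazine to the interval between its first and last use, and delete stays with no use. A trimmed schedule is determined by its sequence and by the 0-blocks during which the tool is *kept*.

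Cutting the sequence before every job at which an insertion occurs splits it into *batches*. The first job of a batch is its *head*. Every batch fits, and the cost of a schedule is at least its number of batches.

### 2.1. Catanzaro et al.'s formulation

Add a dummy job $0$ and put $J_0=J\cup\{0\}$. Variable $x_{uv}$ indicates that $v$ immediately follows $u$. Let $X$ be the set of nonnegative vectors $x$ on the arcs of the complete digraph on $J_0$ such that every vertex has indegree and outdegree 1, and at least one unit leaves every nonempty proper subset of $J_0$. The last conditions are the subtour elimination constraints. They can be expressed with $O(n^3)$ additional variables and constraints (Wong, 1980).

A *commodity* of tool $t$ is a pair $\kappa=(P,Q)$ of disjoint nonempty subsets of $J_t$. It has a flow variable $f^{t\kappa}_{uv}$ on each arc from $P$ to $\bar J_t$, each arc within $\bar J_t$, and each arc from $\bar J_t$ to $Q$. On all other arcs its flow is zero. Given a family $\mathcal K_t$ of commodities for each tool, we use the abbreviations

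$$y^t_{uv}=\sum_{\kappa\in\mathcal K_t}f^{t\kappa}_{uv},\qquad z^t_j=x_{0j}+\sum_{u\in\bar J_t}(x_{uj}-y^t_{uj})\quad(j\in J_t),\qquad w_j=\sum_{t\in T_j}z^t_j.$$

The arc-flow model, Formulation 5 of Catanzaro et al. (2015), has one commodity $(\{i\},\{j\})$ for each ordered pair of distinct jobs of $J_t$.

**Formulation 1.**

$$\min\ \sum_{j\in J}w_j\tag{2a}$$

$$\text{s.t.}\quad x\in X\tag{2b}$$

$$\sum_uf^{t\kappa}_{uv}=\sum_uf^{t\kappa}_{vu}\qquad\forall\,t\in T,\ \kappa\in\mathcal K_t,\ v\in\bar J_t\tag{2c}$$

$$y^t_{uv}\le x_{uv}\qquad\forall\,t\in T,\ u,v\in J,\ u\ne v\tag{2d}$$

$$\sum_{t\notin T_v}y^t_{uv}\le s_vx_{uv}\qquad\forall\,u,v\in J,\ u\ne v\tag{2e}$$

$$x,\ f\ \text{binary}.\tag{2f}$$

The flows trace the kept 0-blocks, and (2e) enforces the capacity. The quantity $z^t_j$ indicates that $t$ is inserted at job $j$, so $w_j$ counts the insertions at $j$.

We denote the LP bound of Formulation 1 by $L^{\mathrm{CGL}}$. By Propositions 1, 2 and 6 of Catanzaro et al., it is at least the bound of their other formulations and of Laporte et al.'s formulation. They write (2c) as an inequality. Using an equation can only raise the bound, so our comparisons also apply to their version.

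### 2.2. Other known bounds and their limits

The LP bound of da Silva et al. (2021) is $m-C$ without the initial loading, hence $m$ in our convention. It is implied by the valid inequalities

$$\sum_{j\in J_t}z^t_j\ge1\qquad\forall\,t\in T.\tag{3}$$

If $j$ immediately follows $u$, at least $\ell_{uj}=\max\{0,|T_u\cup T_j|-C\}$ tools are inserted at $j$. This classical observation underlies the spanning tree bounds of Laporte et al. (2004) and Locatelli et al. (2026). It gives

$$w_j\ge|T_j|x_{0j}+\sum_{u\in J\setminus\{j\}}\ell_{uj}x_{uj}\qquad\forall\,j\in J.\tag{4}$$

These bounds remain weak even when they are combined.

**Proposition 1.** *In each of the following cases, $L^{\mathrm{CGL}}\le C$, and adding (3) and (4) raises the LP bound only to $m$.*

*(a) Every two jobs fit, and every tool is needed by at least two jobs.*

*(b) $C=3$, $m\ge4$, and the jobs are all $n=\binom m2$ pairs of tools. In this case $\mathrm{OPT}\ge n/3$, so the gap is at least $(m-1)/6$.*

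*Proof.* (a) Put $x_{uv}=1/n$ on every arc. This is the average of all Hamiltonian circuits, so $x\in X$. For each tool $t$, each $v\in\bar J_t$ and each ordered pair of distinct $i,j\in J_t$, send $1/(n(|J_t|-1))$ units along the path $(i,v,j)$. Then $y^t_{iv}=y^t_{vj}=1/n$. Constraint (2e) becomes $|T_u\setminus T_v|\le s_v$, which holds because $u$ and $v$ fit.

(b) List the pairs in groups by their smaller element $a$, ending each group with $\{a,a+1\}$. Consecutive pairs then intersect. Let $x$ be the average of this sequence over all permutations of the tools. Then $x_{0j}=1/n$, all arcs between intersecting pairs have a common value $\bar x$, and the other arcs between jobs have value zero. For all distinct $a,b,c$, send $\bar x$ units of tool $a$ along $(\{a,b\},\{b,c\},\{a,c\})$. Constraints (2c) and (2d) hold. So does (2e), because the only tool counted on the arc from $\{a,b\}$ to $\{b,c\}$ is $a$. A batch has at most three jobs, so $\mathrm{OPT}\ge n/3$.

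In both cases $z^t_j=x_{0j}=1/n$ for all $j\in J_t$, so the objective value is at most $C$.

Now multiply the flow of tool $t$ by a factor in $[0,1]$. At factor 1, the left side of (3) is $|J_t|/n\le1$. At factor 0, it is the $x$-weight entering $J_t$, which is at least 1. Hence some factor makes it exactly 1. Doing this for every tool gives a solution of value $m$. It satisfies (4), since $\ell$ vanishes on the support of $x$. ∎

## 3. New integer linear programming formulations for the SSP

### 3.1. A smaller arc-flow formulation

Commodities serve only to prevent a flow path from returning to the job at which it started. Far fewer of them suffice for this purpose. Call $\mathcal K_t$ *separating* if for all distinct $i,j\in J_t$ it contains a commodity $(P,Q)$ with $i\in P$ and $j\in Q$.

We use the standard separating system given by binary digits. For $1\le b\le\lceil\log_2n\rceil$, let $B_b$ be the set of jobs $j$ such that the $b$th binary digit of $j-1$ is 1.

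**Formulation 2.** This is the program (2a)–(2f) in which $\mathcal K_t$ consists of the pairs $(J_t\cap B_b,\,J_t\setminus B_b)$ and $(J_t\setminus B_b,\,J_t\cap B_b)$ whose two sets are nonempty.

**Proposition 2.** *Formulation 2 is valid for the SSP, has $O(mn^2\log n)$ variables, and has LP bound $L^{\mathrm{CGL}}$.*

*Proof.* Each tool has at most $2\lceil\log_2n\rceil$ commodities, which gives the size. The families of Formulations 1 and 2 are both separating.

Take a fractional solution of either formulation. The flow of a commodity $(P,Q)$ decomposes into cycles within $\bar J_t$ and paths from $P$ to $Q$ with interior in $\bar J_t$. Delete the cycles. This preserves feasibility and does not change $z$. Each remaining path has distinct ends, so it can be assigned to a commodity of the other formulation without changing $x$ or $y$. Thus the LP bounds are equal.

In an integer solution, $x$ is a Hamiltonian circuit. By (2c) and (2d), $y^t$ consists of arc-disjoint paths along it, each spanning a 0-block of $t$. By (2e), keeping these 0-blocks gives a trimmed schedule, and this schedule has $w_j$ insertions at job $j$. Conversely, a trimmed schedule gives an integer solution of the same cost: route each kept 0-block in a commodity that separates its two bounding jobs. ∎

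### 3.2. Batch inequalities

The fractional solutions in Proposition 1 ignore the fact that all jobs must be covered by batches, each of which costs an insertion. The set covering model of Crama and Oerlemans (1994) for job grouping expresses this fact, but it has exponentially many columns and an NP-hard pricing problem. We show that polynomially many columns suffice, at a controlled loss.

Fix an integer $k\ge1$. For each job $i$, let $\mathcal U_i$ be the family of sets of at most $C$ tools that have the form

$$T_i\cup T_{j_1}\cup\dots\cup T_{j_k},\qquad j_1,\dots,j_k\in J,$$

where repetitions are allowed. Thus $|\mathcal U_i|\le n^k$. Put

$$\beta_i=\begin{cases}1&\text{if }s_i\le k,\\ \lceil2^{s_i/k}\rceil&\text{otherwise,}\end{cases}\qquad\qquad\beta=\max_i\beta_i.$$

The counting step in the next proof resembles the space bound for approximate membership testers of Carter, Floyd, Gill, Markowsky and Wegman (1978).

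**Proposition 3.** *Let $B$ be a set of jobs that fits, and let $i\in B$. There are weights $\lambda_U\ge0$, $U\in\mathcal U_i$, of total at most $\beta_i$, such that $\sum_{U\supseteq T_j}\lambda_U\ge1$ for every $j\in B$.*

*Proof.* Let $M=\bigcup_{j\in B}T_j$, so that $|M\setminus T_i|\le s_i$. If $s_i\le k$, choose for each tool of $M\setminus T_i$ a job of $B$ that needs it. This shows that $M\in\mathcal U_i$, and we take $\lambda_M=1$.

Suppose that $s_i>k$. For a probability distribution $\mu$ on $B$, write $\mu[U]=\mu(\{j\in B:T_j\subseteq U\})$. By LP duality, it suffices to show that for every $\mu$ some $U\in\mathcal U_i$ has $\mu[U]\ge2^{-s_i/k}$.

Draw $j_1,\dots,j_k$ independently from $\mu$. The set $T_i\cup T_{j_1}\cup\dots\cup T_{j_k}$ lies between $T_i$ and $M$, so it belongs to $\mathcal U_i$ and takes at most $2^{s_i}$ values. Some value $U$ therefore has probability at least $2^{-s_i}$. Whenever this value occurs, all $k$ sampled tool sets lie in $U$. Hence $\mu[U]^k\ge2^{-s_i}$. ∎

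Introduce continuous variables $\lambda_{iU}\ge0$ for $i\in J$ and $U\in\mathcal U_i$. We call the following constraints the *batch inequalities*:

$$\sum_{U\in\mathcal U_i}\lambda_{iU}\le\beta_iw_i\qquad\forall\,i\in J,\tag{5a}$$

$$\sum_{i\in J}\ \sum_{U\in\mathcal U_i:\,T_j\subseteq U}\lambda_{iU}\ge1\qquad\forall\,j\in J.\tag{5b}$$

**Proposition 4.** *Every integer solution of Formulation 2 extends to a solution of (5a) and (5b).*

*Proof.* Apply Proposition 3 to each batch of the corresponding schedule, with $i$ its head. A head has $w_i\ge1$. For every other job $i$, put $\lambda_{iU}=0$. ∎

### 3.3. Length inequalities

The solutions in Proposition 1 have a second defect: they behave as if every 0-block had length one. We correct this by counting the short 0-blocks.

For $0\le d\le k-1$, let $\mathcal W_d$ be the set of sequences of $d+2$ distinct jobs. A continuous variable $\xi_W\ge0$ indicates that $W$ occurs as a run of consecutive jobs, and $\xi_{(i,j)}$ stands for $x_{ij}$. We impose

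$$\sum_{v\in J\setminus W}\xi_{(W,v)}\le\xi_W,\qquad\sum_{v\in J\setminus W}\xi_{(v,W)}\le\xi_W\qquad\forall\,W\in\mathcal W_d,\ 0\le d\le k-2.\tag{6a}$$

Let $b(W)$ be the number of tools needed by the first and the last job of $W$ and by no other job of $W$. Define

$$K=\sum_{t\in T}\sum_{j\in J_t}\sum_uy^t_{uj},\qquad R=\sum_{t\in T}\sum_{v\in\bar J_t}\sum_uy^t_{uv}.$$

The *length inequalities* are

$$DK-R\le\sum_{d=1}^{D-1}(D-d)\sum_{W\in\mathcal W_d}b(W)\,\xi_W\qquad\forall\,D=1,\dots,k.\tag{6b}$$

**Proposition 5.** *Every integer solution of Formulation 2 extends to a solution of (6a) and (6b).*

*Proof.* Give $\xi$ its intended values, so that (6a) holds. Then $K$ is the number of kept 0-blocks and $R$ is their total length. A kept 0-block of length $d$ thus contributes $D-d$ to the left side of (6b), and this contribution is positive only if $d<D$. The inner sum on the right counts all 0-blocks of length $d$, whether kept or not. ∎

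### 3.4. The strengthened formulation

**Formulation 3 (of order $k$).** This is Formulation 2 with the nonnegative continuous variables $\lambda$ and $\xi$ and the constraints (3), (4), (5a), (5b), (6a) and (6b).

We denote its LP bound by $L_k$. For fixed $k$, this bound can be computed in polynomial time.

To state our main result we need the following *random model*. Fix constants $0<p<\gamma<1$. Each job needs each tool independently with probability $p$, and $C=\lfloor\gamma m\rfloor$. We let $n,m\to\infty$ with $\log n=o(m)$ and $\log m=o(n)$.

**Theorem 1.** *For every fixed $k\ge1$, Formulation 3 is valid for the SSP and has $O(mn^2\log n+n^{k+1})$ variables and constraints, apart from subtour elimination. Moreover:*

*(i) On every instance, $L_k\ge\max\{L^{\mathrm{CGL}},m\}$.*

*(ii) On every instance,*

$$\mathrm{OPT}\le\left(\tfrac32+4s\beta H_g\right)L_k,$$

*and a schedule whose cost is at most the right side can be found in polynomial time.*

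*(iii) In the random model there are constants $D$ and $\varphi>0$, depending only on $p$ and $\gamma$, with the following property. If $k\ge D$, then with probability tending to 1 both $L_k$ and $\mathrm{OPT}$ equal $(\varphi+o(1))nm$. If moreover $\gamma>2p-p^2$, then $\max\{L^{\mathrm{CGL}},m\}=m$ with probability tending to 1.*

Validity follows from Propositions 2, 4 and 5, and the size follows from the definitions. Part (i) follows from Proposition 2 and from summing (3) over the tools. Parts (ii) and (iii) are proved in Sections 4.1 and 4.2.

The improvement in (i) is by an unbounded factor, even for $k=1$ and $C=3$. On the instances of Proposition 1(b) we have $\beta=1$, and each set $U$ serves at most three jobs. Hence (5a) and (5b) give $L_k\ge n/3$, whereas the earlier bounds are at most $m=O(\sqrt n)$.

Choosing $k$ with $2^{1/k}<1+\varepsilon$ in (ii), and using (1) and $s<C$, gives the following.

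**Corollary 1.** *For every $\varepsilon>0$, the SSP has a formulation of polynomial size whose gap is both $O_\varepsilon((1+\varepsilon)^s\log(C+1))$ and $O_\varepsilon((1+\varepsilon)^C)$. It also has a polynomial-time approximation algorithm with these ratios.*

## 4. Analysis of the gap

### 4.1. Arbitrary instances

We round the batch variables to a small family of magazine loadings. We then order these loadings as in Wolsey's (1980) analysis of Christofides' TSP heuristic. Two classical facts are needed.

- If every set of a set covering instance has at most $g$ elements, the greedy cover has size at most $H_g$ times the weight of any fractional cover (Lovász, 1975).
- Let $O$ be an even set of vertices in a graph with nonnegative edge costs. An *$O$-join* is an edge set whose vertices of odd degree are exactly those of $O$. A cheapest $O$-join can be found in polynomial time. It costs no more than any nonnegative edge vector that puts weight at least 1 on each cut with an odd number of vertices of $O$ on either side (Edmonds & Johnson, 1973).

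*Proof of Theorem 1(ii).* Take an optimal solution of the relaxation.

*Choosing the loadings.* By (5b), $\lambda$ is a fractional cover of $J$ by the sets $\{j:T_j\subseteq U\}$, each of size at most $g$. By (5a), its weight is at most $\beta L_k$. The greedy cover therefore yields a partition of $J$ into nonempty groups $G_1,\dots,G_N$ that fit, with

$$N\le\beta H_gL_k.\tag{7}$$

For each $a$, choose a set $M_a$ of exactly $C$ tools containing all tools needed by $G_a$. On $\{0,1,\dots,N\}$ define the distances

$$\operatorname{dist}(a,b)=|M_a\setminus M_b|,\qquad\operatorname{dist}(0,a)=C/2\qquad(a,b\ge1).$$

They satisfy the triangle inequality, since $|M_a\setminus M_b|$ is half the Hamming distance and is at most $C$. A tour starting at 0 gives an order of the groups. Its length equals the cost of processing the groups in that order with the loadings $M_a$. For $i\in G_a$ and $j\in G_b$,

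$$\operatorname{dist}(a,b)\le C-|T_i\cap T_j|=|T_i\cup T_j|-C+s_i+s_j\le\ell_{ij}+2s.\tag{8}$$

*Ordering the loadings.* In the digraph on $J_0$, contract each group, delete loops and forget directions. The result is a multigraph on $\{0,\dots,N\}$ in which every cut has $x$-weight at least 2. Give cost $c=\ell_{ij}$ to an edge that comes from jobs $i$ and $j$, and cost $c=C/2$ to each edge at 0. Summing (4) gives

$$L_k\ge C-s+\sum_{i,j\in J,\,i\ne j}\ell_{ij}x_{ij}.$$

The edges at 0 have total weight 2, so the cost of $x$ satisfies $c(x)\le L_k+s$.

A minimum spanning tree costs at most $c(x)$. To see this, suppose that the edges of cost at most $\theta$ leave $r\ge2$ components. The tree then has $r-1$ edges of cost above $\theta$, whereas $x$ puts weight at least $r$ on such edges. Integrating over $\theta\ge0$ proves the claim.

Let $O$ be the set of vertices of odd degree in the tree. The vector $x/2$ has weight at least 1 on every cut, so a cheapest $O$-join costs at most $c(x)/2$. After deleting cycles we may assume that this join is a forest.

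The tree and the join together form a connected Eulerian multigraph. It has cost at most $\frac32(L_k+s)$, and at most $2(N-1)$ of its edges avoid vertex 0. Shortcut an Euler tour of it. By (8), the resulting tour has length at most

$$\tfrac32(L_k+s)+4s(N-1)\le\tfrac32L_k+4sN.$$

Inequality (7) completes the proof. Every step takes polynomial time. ∎

### 4.2. Random instances

*Proof of Theorem 1(iii).* Put $q=1-p$ and $a_d=p^2q^d$. Then $\sum_{d\ge1}a_d=pq$ and $\sum_{d\ge1}da_d=q$. Since $p<\gamma<1$, there are an integer $D\ge1$ and a number $\theta\in[0,1)$ such that

$$\gamma-p=\sum_{d=1}^{D-1}da_d+\theta Da_D.\tag{9}$$

Define $\alpha=\sum_{d=1}^{D-1}a_d+\theta a_D$ and $\varphi=pq-\alpha$. Then $\varphi>0$.

Fix $\delta\in(0,1)$. Let $T'$ consist of the first $\lfloor(1-\delta)m\rfloor$ tools and $T''$ of the first $\lfloor(1-\delta)\theta m\rfloor$ tools. A *pattern* selects at most $2D+1$ jobs and prescribes which of them need a tool. There are $n^{O(1)}$ patterns.

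By Hoeffding's inequality and a union bound, the following holds with probability tending to 1. For every pattern, the number of tools following it in each of $T$, $T'$ and $T''$ is within $O(\sqrt{m\log n})=o(m)$ of its mean. Since $\log m=o(n)$, with probability tending to 1 every tool is also needed by at least two jobs. Assume that both events occur. For large $n$ they imply the assumptions of Section 2.

*Lower bound on $L_k$.* Consider any feasible solution of the relaxation. The arcs between jobs have total $x$-weight $n-1$, so

$$\sum_jw_j\ge\sum_{i,j\in J,\,i\ne j}|T_j\setminus T_i|x_{ij}-K=(pq+o(1))nm-K.$$

Summing (2e) gives $R\le\sum_vs_v=(\gamma-p+o(1))nm$. For $1\le d<D$, constraints (6a) give $\sum_{W\in\mathcal W_d}\xi_W\le n$, and $b(W)=(a_d+o(1))m$ uniformly over $W\in\mathcal W_d$. Since $k\ge D$, we may apply (6b). Together with (9), it yields

$$DK\le\Big(\gamma-p+\sum_{d=1}^{D-1}(D-d)a_d+o(1)\Big)nm=(D\alpha+o(1))nm.$$

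Hence $L_k\ge(\varphi-o(1))nm$.

*Upper bound on $\mathrm{OPT}$.* Process the jobs in the order $1,\dots,n$. Keep each tool of $T'$ during its 0-blocks of length less than $D$, and each tool of $T''$ also during its 0-blocks of length $D$.

For $d\le D$, a given job lies in a 0-block of length $d$ of a given tool with probability at most $da_d$. This event is a disjoint union of at most $d$ patterns. By (9), the magazine therefore never holds more than

$$\big(p+(1-\delta)(\gamma-p)+o(1)\big)m$$

tools, which is at most $C$ for large $n$. The number of kept 0-blocks is $((1-\delta)\alpha+o(1))nm$. Each saves one insertion from the total $|T_1|+\sum_{j<n}|T_{j+1}\setminus T_j|=(pq+o(1))nm$. Thus

$$\mathrm{OPT}\le(\varphi+\delta\alpha+o(1))nm.$$

Since $\delta$ is arbitrary and $L_k\le\mathrm{OPT}$, the first assertion follows.

Finally, any two jobs need $(2p-p^2+o(1))m$ tools together. If $\gamma>2p-p^2$, Proposition 1(a) gives $L^{\mathrm{CGL}}\le C\le m$. ∎

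For example, $p=1/2$ and $\gamma=4/5$ give $D=3$ and $\varphi=11/240$. The formulation of order 3 is then asymptotically exact, while the earlier bounds miss the optimum by a factor of at least $(11/240-o(1))n$. It has $O(mn^2\log n+n^4)$ variables, compared with order $mn^4$ for Formulation 1.

### 4.3. A limit on all polynomial-time bounds

We use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in the following form. There are constants $\delta>0$, $\eta\in(0,1)$ and $\Delta$ such that no deterministic algorithm with running time $O(2^{\delta N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\eta N$ clauses. Here each clause has three distinct variables, and each variable occurs in at most $\Delta$ clauses. These restrictions lose no generality, by padding and the linear-size degree reduction of Papadimitriou and Yannakakis (1991).

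**Theorem 2.** *Assume Gap-ETH. For every polynomial-time algorithm that computes a lower bound $L\le\mathrm{OPT}$ for the SSP, there is a constant $\rho>0$ such that $\mathrm{OPT}>2^{\rho C}L$ on instances of arbitrarily large capacity $C$.*

The theorem applies in particular to every LP relaxation that can be constructed in polynomial time.

The proof borrows three ideas. Feige and Kilian (1998) randomize a satisfying assignment to obtain a small cover. Ishai, Kushilevitz, Ostrovsky and Sahai (2007) hide a witness from small sets of local views by secret sharing. Manurangsi (2017) uses partial assignments to large subsets of variables to prove hardness for dense subgraph problems.

*Proof.* Take a formula with $N$ clauses as above, where $N$ is large. All arithmetic on bits is modulo 2.

*Step 1: the tools.* Represent each variable $Y$ as the sum of three bits $Y^1,Y^2,Y^3$, called its *shares*. For a clause $c$ on the variables $Y_1,Y_2,Y_3$, choose bits $e_1,e_2,e_3$ such that $c$ is violated exactly when $\prod_i(Y_i+e_i)=1$. For $\tau\in\{1,2,3\}^3$, put

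$$P_{c\tau}=\prod_{i=1}^3(Y_i^{\tau_i}+e_i).$$

Since $3e_i=e_i$, clause $c$ is satisfied exactly when $\sum_\tau P_{c\tau}=0$.

Call each pair $(c,\tau)$ a *site*. For any two distinct sites of the same clause, introduce a *mask* bit $r^c_{\tau\tau'}=r^c_{\tau'\tau}$. Site $(c,\tau)$ *sees* the three shares in $P_{c\tau}$ and its own 26 masks. A *tool* at this site is an assignment to these 29 bits that satisfies

$$\sum_{\tau'\ne\tau}r^c_{\tau\tau'}=P_{c\tau}.\tag{10}$$

Let $C=27N$ be the number of sites. There are $2^{28}C$ tools. Two tools *conflict* if they give different values to a common bit. A *labelling* of a set $S$ of sites consists of one tool at each site of $S$, no two of which conflict.

*Step 2: the jobs.* Two distinct sites are *neighbours* if their clauses are equal or share a variable. A site has at most $\Gamma=81\Delta$ neighbours. Fix a rational $\varepsilon$ with $0<\varepsilon\le\eta/(162\Gamma^2)$, to be chosen in Step 5, and put $\rho=\eta\varepsilon^2/162$.

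Call $S$ *sparse* if $|S|\le2\varepsilon C$ and no site of $S$ has two neighbours in $S$. The sites whose clauses contain a given variable are mutual neighbours. Hence a sparse set sees at most two shares of each variable and contains at most two sites of each clause.

In particular, each site of a sparse set $S$ sees a mask that no other site of $S$ sees. For every value of the seen shares, the equations (10) of $S$ are therefore linearly independent equations in the seen masks. It follows that $S$ has exactly $2^{h(S)}$ labellings, where $h(S)$ is the number of bits seen by $S$ minus $|S|$.

Let $\pi$ be the distribution that puts each site in $S$ independently with probability $\varepsilon$. By Markov's inequality, $|S|\le2\varepsilon C$ with probability at least $1/2$. The other condition for sparseness forbids at most $C\Gamma^2/2$ triples of sites. All these conditions are decreasing events, and such events are positively correlated under a product measure (Harris, 1960). Thus

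$$\pi(S\text{ is sparse})\ge\tfrac12(1-\varepsilon^3)^{C\Gamma^2/2}\ge\tfrac12e^{-\Gamma^2\varepsilon^3C}\ge\tfrac12e^{-\rho C}.$$

The empty set has probability at most $e^{-\varepsilon C}\le\frac14e^{-\rho C}$ for large $C$. On nonempty sparse sets, the pair $(|S|,h(S))$ takes at most $28C^2$ values. Let $\mathcal S$ be a most probable class of such sets with a common value of this pair, and write $h$ for the common value of $h(S)$. Then

$$\pi(\mathcal S)\ge\frac{e^{-\rho C}}{112C^2}.\tag{11}$$

The jobs are all labellings of the sets in $\mathcal S$, and the capacity is $C$. The number of jobs satisfies

$$n\le\sum_{i\le2\varepsilon C}\binom{2^{28}C}{i}\le(2^{27}e/\varepsilon)^{2\varepsilon C}.\tag{12}$$

*Step 3: satisfiable formulas.* Fix a satisfying assignment. Choose the shares uniformly subject to their prescribed sums. Then choose the masks uniformly subject to all equations (10).

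We use an elementary fact about a connected graph with a bit on each edge. Prescribed sums at the vertices can be attained exactly when they add up to zero, and the number of solutions is then independent of the prescribed sums. Applied to the complete graph on the 27 sites of a clause, this fact shows that the masks can be chosen. We obtain a random set $M$ of $C$ tools, one at each site.

Let $S$ be sparse. The shares seen by $S$ are independent and uniform, since at most two belong to any one variable. Now condition on all shares, and assign values to the seen masks that satisfy the equations of $S$. In each clause, the remaining equations prescribe vertex sums on the complete graph formed by the sites outside $S$. These sums add up to $\sum_\tau P_{c\tau}=0$. Hence every such assignment has the same number of extensions.

It follows that the restriction of $M$ to $S$ is uniform on the labellings of $S$. So $M$ contains any given job with probability $2^{-h}$. By a union bound, $\lfloor2^h\ln n\rfloor+1$ independent copies of $M$ cover all jobs with positive probability. Loading these sets one after another gives

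$$\mathrm{OPT}\le\Theta,\qquad\text{where }\Theta=C\,2^h(1+\lceil\log_2n\rceil).\tag{13}$$

*Step 4: formulas far from satisfiable.* Suppose that every assignment violates at least $\eta N$ clauses. Let $M$ be any set of at most $C$ tools, and let $Z_M(S)$ be the number of labellings of $S$ contained in $M$. We claim that

$$\sum_S\pi(S)Z_M(S)\le e^{-2\rho C}.\tag{14}$$

Let $m_v$ be the number of tools of $M$ at site $v$, and let $B=\{v:m_v\ne1\}$. Among the sites outside $B$, choose a maximal family of disjoint pairs whose tools conflict. Let $\nu$ be the number of pairs.

The tools at the remaining sites do not conflict, so they extend to an assignment of all bits. If all 27 sites of a clause remain, summing their equations (10) shows that the clause is satisfied by the sums of the shares. Therefore

$$|B|+2\nu\ge\eta N=\eta C/27.$$

We have $Z_M(S)\le\prod_{v\in S\cap B}m_v$, and $Z_M(S)=0$ if $S$ contains a chosen pair. By independence, the left side of (14) is at most

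$$(1-\varepsilon^2)^\nu\prod_{v\in B}\big(1+\varepsilon(m_v-1)\big).$$

For $\varepsilon\le1/2$, the inequality $1+u\le e^{u-\varepsilon^2/3}$ holds when $u=-\varepsilon$ and when $u\ge\varepsilon$. Also $\sum_{v\in B}(m_v-1)=|M|-C\le0$. The last display is therefore at most

$$e^{-\varepsilon^2(|B|+2\nu)/3}\le e^{-\eta\varepsilon^2C/81}=e^{-2\rho C}.$$

This proves (14).

Give each job that labels $S$ the weight $\pi(S)$. The total weight is $2^h\pi(\mathcal S)$, and by (14) each batch has weight at most $e^{-2\rho C}$. The cost of a schedule is at least its number of batches. Using (11) and $\log n=O(C)$, we obtain, for large $C$,

$$\mathrm{OPT}\ge\frac{2^he^{\rho C}}{112C^2}>2^{\rho C}\Theta.\tag{15}$$

*Step 5: the decision procedure.* Delete the tools that no job needs. If fewer than $C$ remain, their number is $\mathrm{OPT}$, and we take it as $L$. Otherwise compute $L$ with the given algorithm. By (12), enumerating the sparse sets, building the instance and computing $L$ take time

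$$2^{O(\varepsilon\log(1/\varepsilon)N)}N^{O(1)},$$

where the constant in the first exponent depends only on the algorithm. Choose $\varepsilon$ so small that this time is $O(2^{\delta N})$. This also fixes $\rho$.

Suppose that $\mathrm{OPT}\le2^{\rho C}L$ on all instances of sufficiently large capacity. Then (13) gives $L\le\Theta$ for satisfiable formulas, and (15) gives $L>\Theta$ for the formulas of Step 4. Comparing $L$ with $\Theta$ distinguishes the two cases, contrary to Gap-ETH. ∎

## 5. Conclusion

The bound of the arc-flow formulation can be obtained with $O(mn^2\log n)$ variables in place of $O(mn^4)$, but it remains weak when jobs leave free slots. Batch inequalities, together with the classical pairwise bounds, reduce the gap to $O_\varepsilon((1+\varepsilon)^C)$ at polynomial size. Under Gap-ETH, a gap of $2^{o(C)}$ is out of reach. Length inequalities make the relaxation asymptotically exact in the random model of Section 3.4.

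These results concern the strength of the relaxations, and we have not tested the formulations computationally. A practical implementation would probably generate the variables $\lambda$ and $\xi$ only as needed. We leave open the best dependence of the gap on $C$ when the slack is fixed, and whether the exponent $s/k$ has the right order for formulations of size $(nm)^{O(k)}$.
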